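# Adaptation to all the $L^p$ risks in regression with random design: an aggregation approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression with random design under the $\mathbb{L}^p$ risks, $p\ge 2$. We construct an aggregate of arbitrary estimators which, for all $p$ at once, performs like the best of them, up to an absolute constant and an explicit remainder. We also prove that, in any statistical experiment with a bounded target, one estimator is minimax for all $p$ up to an absolute constant. These results give adaptation to both the class and the risk, without logarithmic loss, for arbitrary nested classes, under a condition on the exponents of their minimax rates. The condition cannot be dropped: over Besov balls no estimator is adaptive for all $p$. This answers a question of Chesneau, and we determine the price that has to be paid.

## 1. Motivations

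Under the $\mathbb{L}^2$ risk, adaptation has a general theory. Any list of estimators can be aggregated at an almost parametric cost, so one can adapt to function classes without knowing anything about their structure. See Nemirovski (2000), Tsybakov (2003) and Birgé (2006).

For $p>2$, the theory has mostly been built class by class. Term-by-term wavelet thresholding loses logarithmic factors (Donoho et al. (1995)), and the procedures which remove them are usually tuned to $p$ (Juditsky (1997)). For a random design, Chesneau (2007a) uses blocks of length $(\log n)^{p/2}$. He asks whether some block thresholding rule is adaptive for the risk $\mathbb{E}\|\hat f-f\|_p^p$ for all $p$.

Two works are closest to ours; both concern the white noise model. Schmidt-Hieber (2013) obtains adaptation for all the risks $\mathbb{E}\|\hat f-f\|_p$ over Hölder balls. He also asks whether there is a generic way to merge estimators that are optimal for different losses. Goldenshluger (2009) aggregates arbitrary estimators under the $\mathbb{L}^p$ loss, but his rule depends on $p$, and his remainder depends on the shape of the candidates. Adaptation to the loss is not always possible: Cai et al. (2007) show that global and pointwise losses can conflict.

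We provide a generic method for the $\mathbb{L}^p$ scale and find its limit. There are four results.

- *Arbitrary estimators.* One aggregate satisfies an oracle inequality in every $\mathbb{L}^p$, for an arbitrary and unknown design (Theorem 3.1).
- *An arbitrary known class.* In every experiment with a bounded target, not knowing $p$ costs only an absolute constant (Theorem 3.2).
- *Arbitrary unknown classes.* Logarithmic losses can be removed, for all the classes and all $p$ at once, under one inequality between rate exponents (Theorem 3.3).
- *Besov balls.* The answer to Chesneau's question is no, for every estimator. It becomes yes if $p$ is bounded, or if an arbitrarily slowly growing factor is allowed outside the regular zone (Theorem 3.4).

The main idea is to select an estimator for each possible *height of the error*, rather than for each $p$, and to glue the selected estimators pointwise. The selection is a minimum distance rule in the tradition of Yatracos (1985). The gluing is related to the method of Lepski (1990, 1991), to the merging of confidence levels in Devroye et al. (2016), and to Schmidt-Hieber's truncation of large coefficients.

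Section 2 describes the setting and the estimator. The results are stated in Section 3 and proved in Section 4.

## 2. Model, Wavelet bases and Estimator

### 2.1. The model

The data are
$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n. \tag{2.1}$$
The $X_i$ are i.i.d. with an arbitrary law $\mu$ on a measurable space. The $z_i$ are i.i.d. standard Gaussian and independent of the design. We assume that $|f|\le b$ for a known $b\ge1$. Estimators are jointly measurable in the data and the argument. Those that we construct are truncated to $[-b,b]$, which can only reduce their pointwise error.

We write $\|\cdot\|_p$ for the norm of $\mathbb{L}^p(\mu)$. The minimax risk of a class $\mathcal F$ is
$$\rho_n(\mathcal F,p)=\inf_{\tilde f}\sup_{f\in\mathcal F}\big(\mathbb{E}_f^n\|\tilde f-f\|_p^p\big)^{1/p}.$$
We use two disjoint subsamples of size $m=\lfloor n/2\rfloor$. The first produces candidate estimators and the second aggregates them.

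### 2.2. Wavelets and Besov balls

This subsection is needed only for Theorem 3.4. There, $\mu$ has a known density $g$ on $[0,1]$, bounded above and away from zero. Thus $\|\cdot\|_p$ is equivalent to the Lebesgue norm, uniformly in $p$.

Let $(\psi_{j,k})_{j\ge j_0-1}$, with $j_0\geq1$, be a periodized orthonormal wavelet basis generated by bounded, compactly supported functions. Level $j_0-1$ holds the scaling functions. Level $j$ has at most $2^{j+1}$ elements and, with $C$ independent of $p\in[1,\infty]$,
$$\Big\|\sum_kc_k\psi_{j,k}\Big\|_p\le C2^{j(1/2-1/p)}\|c\|_{\ell_p}. \tag{2.2}$$

Let $\beta_{j,k}=\int_0^1f\psi_{j,k}$ and $M_j=2^{j(s+1/2-1/\pi)}\|\beta_{j,\cdot}\|_{\ell_\pi}$. For $\pi,r\in[1,\infty]$, the ball $B^s_{\pi,r}(M)$ consists of the functions with $|f|\le b$ and $\|(M_j)\|_{\ell_r}\le M$. We suppose that $s'=s-1/\pi>0$ and set
$$\alpha_1=\frac{s}{2s+1},\qquad \alpha_2=\alpha_2(p)=\frac{s'+1/p}{2s'+1},\qquad \epsilon=\pi s+\frac{\pi-p}{2}.$$
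The cases $\epsilon>0$, $\epsilon=0$ and $\epsilon<0$ are the regular, critical and sparse zones. Note that $\epsilon>0$ if and only if $\alpha_1<\alpha_2$.

### 2.3. The estimator

Let $f_0,\dots,f_{N-1}$ be functions bounded by $b$. We call $f_0$ the *reference*. Fix $x\ge1$ and put
$$\delta=b\sqrt{18x/m},\qquad t_j=2^{-j}b,\qquad J=\min\{j\ge0:\ t_j\le\delta\}.$$
For two indices $k,l$ and a height $t$, define the block
$$\mathcal B_{k,l}(t)=\{|f_l-f_k|>7t\}$$
and the sign $\sigma_{k,l}=\operatorname{sign}(f_l-f_k)$. Summing over the second subsample, let
$$W_{k,l}(t)=\frac1m\sum_i\mathbf 1_{\mathcal B_{k,l}(t)}(X_i)\big[\sigma_{k,l}(X_i)\big(Y_i-f_k(X_i)\big)-2t\big],\qquad \Delta_k(t)=\max_lW_{k,l}(t).$$

For each $j\le J$ we select a candidate $h_j$. If $\Delta_0(t_j)\le2\delta^2/t_j$, we take $h_j=f_0$. Otherwise we take the first $f_k$ which minimizes $\Delta_k(t_j)$. The aggregate is
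$$\hat f_n=h_0+\sum_{j=1}^J(h_j-h_{j-1})\,\mathbf 1_{\{|h_j-h_{j-1}|\le27t_j\}}, \tag{2.3}$$
truncated to $[-b,b]$.

*Comments:*

- The procedure uses neither $p$ nor $\mu$. The blocks are level sets of differences between candidates, not groups of wavelet coefficients.
- The statistic $\Delta_k(t)$ measures the evidence that $f_k$ makes errors larger than $t$. The reference is kept unless there is significant evidence against it.
- In (2.3), the candidate selected at height $t_j$ may only make corrections of order $t_j$.

*The wavelet candidates.* In the setting of Section 2.2, compute $\hat\beta_{j,k}=m^{-1}\sum_iY_i\psi_{j,k}(X_i)/g(X_i)$ on the first subsample. Let $j_2=\lfloor\log_2(m/x)\rfloor$ and consider the estimators
$$\sum_{j\le j_2}\sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|>\lambda_j\}}\psi_{j,k},\qquad\lambda_j=2d\sqrt{y_j/m}. \tag{2.4}$$
The constant $d$ is that of (4.5) below. It depends only on $b$, the bounds on $g$ and the basis. The reference has $y_j=x$. The other candidates, of the type introduced by Delyon and Juditsky (1996), have $y_j=\min\{v(j-i)_+,x\}$ for integers $0\le i\le j_2$ and $1\le v\le n$.

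## 3. Main results

For $2\le p\le q\le\infty$ with $q>2$, define $\eta\in[0,1]$ and $\kappa_p$ by
$$\frac1p=\frac{1-\eta}2+\frac\eta q,\qquad \kappa_p=\Big(1+\min\Big\{\frac1{p-2},\log m\Big\}\Big)^{1/p}.$$
For fixed $p>2$, $\kappa_p$ is bounded in $n$. We also set $T_k(t)=\int(|f_k-f|-t)_+\,d\mu$.

**Theorem 3.1.** *Consider the model (2.1) and the aggregate (2.3) of fixed functions $f_0,\dots,f_{N-1}$. With probability at least $1-2N^2\log_2(2m)e^{-x}$, the following two statements hold.*

- *For every $t\ge\delta$ and every $k$,*
$$\mu\{|\hat f_n-f|>72t\}\le16\min\Big\{\frac{T_0(t)}t,\ \frac{T_k(t)}t+\frac{\delta^2}{t^2}\Big\}. \tag{3.1}$$
- *For all $2\le p\le q\le\infty$ with $q>2$, and an absolute constant $C$,*
$$\|\hat f_n-f\|_p\le C\min_k\|f_k-f\|_p+C\kappa_p\,\delta^{1-\eta}\big(\delta\vee\|f_0-f\|_q\big)^\eta. \tag{3.2}$$

The best candidate in (3.2) may change with $p$. The remainder is a geometric mean of the almost parametric quantity $\delta$ and the error of the reference. A reference which is suboptimal by logarithmic factors can therefore give a negligible remainder.

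**Proposition 3.1.** *Let $f_0=0$ and $f_1=\tau\mathbf 1_A$, where $0<\tau\le b$ and $m\tau^2\mu(A)=x$. For any estimator $\tilde f$ based on $m$ observations, there is $f\in\{f_0,f_1\}$ such that, with probability at least $e^{-x}/4$,*
$$\|\tilde f-f\|_p\ge\tfrac12(x/m)^{(1-\eta)/2}\|f_1-f_0\|_q^\eta .$$

Here the first term of (3.2) vanishes and $\|f_0-f\|_q\le\|f_1-f_0\|_q$. So, for fixed $b$ and $p>2$, the remainder has the best possible order in terms of a bound on the error of the reference, at least when $e^x>8N^2\log_2(2m)$.

When the class is known, neither a remainder nor a second sample is needed, and the model plays no role.

**Theorem 3.2.** *Let $(\mathbb{P}_\theta)_{\theta\in\Theta}$ be any statistical experiment. Let $(f_\theta)$ be uniformly bounded measurable functions on a probability space with measure $\mu$. Put*
$$\rho(p)=\inf_{\tilde f}\sup_\theta\big(\mathbb{E}_\theta\|\tilde f-f_\theta\|_p^p\big)^{1/p},$$
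*and suppose that $\rho(1)>0$. Then there is one estimator $\hat f$ such that*
$$\sup_\theta\mathbb{E}_\theta\|\hat f-f_\theta\|_p^p\le600\,\big(64\rho(p)\big)^p\qquad\text{for every }p\in[1,\infty).$$

By Hölder's inequality, it follows that every such minimax risk is log-convex in $1/p$, up to an absolute constant.

We now combine the two theorems to treat an unknown class.

**Theorem 3.3.** *Consider the model (2.1). Let $q\in(2,\infty]$ and let $\mathcal F_1,\dots,\mathcal F_N$, $N\le n$, be classes of functions bounded by $b$. Put $L=\lceil(\log n)^2\rceil$, $m'=\lfloor m/L\rfloor$ and $\delta=b\sqrt{18L/m}$. Suppose that one of the following holds:*

- *$\mathcal F_1\subset\dots\subset\mathcal F_N$, and $r_i=\inf_{\tilde f}\sup_{f\in\mathcal F_i}\mathbb{E}_f^{m'}\|\tilde f-f\|_q$;*
- *the classes are arbitrary, and $r_i=\sup_{f\in\mathcal F_i}\mathbb{E}_f^{m'}\|\tilde f-f\|_q$ for one fixed estimator $\tilde f$.*

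*Then there is an estimator $\hat f_n$ such that, for every $i$, every finite $p\in[2,q]$ and $n\ge n_0(p)$,*
$$\sup_{f\in\mathcal F_i}\big(\mathbb{E}_f^n\|\hat f_n-f\|_p^p\big)^{1/p}\le C\rho_m(\mathcal F_i,p)+C\kappa_p\,\delta^{1-\eta}(\delta\vee r_i)^\eta, \tag{3.3}$$
*where $C$ is absolute.*

*Comments on the remainder.* Suppose that $\rho_m(\mathcal F_i,p)=n^{-\alpha+o(1)}$ and $r_i\le n^{-\gamma+o(1)}$, with $\gamma\le1/2$. The remainder in (3.3) is negligible as soon as
$$\alpha<\frac{1-\eta}2+\eta\gamma. \tag{3.4}$$
Then $\hat f_n$ is within an absolute constant of the minimax risk for half the sample. No basis, convexity or entropy assumption is involved, and the exact minimax rate need not be known. Three cases deserve mention.

- Condition (3.4) holds if $\alpha=\gamma<1/2$ and $p<q$. For instance, take any nested family whose $\mathbb{L}^2$ and sup-norm minimax rates have the same exponents, smaller than $1/2$. One estimator then adapts to the class and to every finite $p\ge2$.
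- For any family, nested or not, one may take $q=\infty$ and $\gamma=0$. Then (3.4) reads $\alpha<1/p$.
- For a Besov ball with $q=\infty$ and $\gamma=s'/(2s'+1)$, the right side of (3.4) is $\alpha_2$. The condition describes exactly the regular zone.

The last theorem shows that the strict inequality in (3.4) is needed.

**Theorem 3.4.** *Consider the setting of Section 2.2 and a ball $B^s_{\pi,r}(M)$ with $s>1/\pi$.*

*(a) Let $\hat f_n$ aggregate the candidates (2.4), with $x=a_n\log n$ and $1\le a_n=O(\log n)$. For every $p\ge2$ such that $a_n\ge5p$ eventually, and for $n$ large,*
$$\sup_{f\in B^s_{\pi,r}(M)}\mathbb{E}_f^n\|\hat f_n-f\|_p^p\le C\begin{cases}n^{-\alpha_1p},&\epsilon>0,\\ (a_n\log n/n)^{\alpha_2p}(\log n)^{(1-\pi/r)_+\mathbf 1_{\{\epsilon=0\}}},&\epsilon\le0.\end{cases}$$
*The constant $C$ does not depend on $n$ or on the sequence $(a_n)$.*

*(b) Let $p_0\ge2$ and $a\ge1$. Suppose that some estimators $\tilde f_n$ satisfy, for $n$ large,*
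$$\sup_{f\in B^s_{\pi,r}(M)}\mathbb{E}_f^n\|\tilde f_n-f\|_{p_0}^{p_0}\le(a\log n/n)^{\alpha_2(p_0)p_0}.$$
*Then, for $n$ large and every $p\ge2$, their risk at $f=0$ satisfies*
$$\big(\mathbb{E}_0^n\|\tilde f_n\|_p^p\big)^{1/p}\ge c\,n^{-s'/(2s'+1)-Ca/p}.$$
*The constants $c,C>0$ do not depend on $a$, $p$, $n$ or the estimators.*

*Comments on Chesneau's question.* Take $s=2$, $\pi=1$, $r=\infty$ and $p_0=6$, so that $\epsilon<0$. An estimator which attains the rate of Chesneau (2007a, Theorem 3.1) for these values satisfies the assumption of (b) for some $a$. The $p$-th root of its risk at zero is then at least $cn^{-1/3-Ca/p}$. For $p>15Ca$, it misses by a power of $n$ the rate $n^{-2/5}$ of the smaller ball $B^2_{\infty,\infty}(M/2)$. Thus two nested balls already rule out adaptation for all $p$.

Part (a) shows that this obstruction is the only one when $\epsilon\ne0$; see Chesneau (2007b) for the minimax lower bounds. The choice $a_n=5P$ gives the minimax rates for all $p\le P$, and (b) shows that $a$ must grow linearly with $P$. Letting $a_n\to\infty$ arbitrarily slowly covers all $p$, with no loss in the regular zone. We make no optimality claim for the additional logarithm at $\epsilon=0$.

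The argument for (b) is of the two-point type used by Lepski (1990) and Brown and Low (1996). The influence of the power of the loss on adaptive constants appears in Tsybakov (1998).

## 4. Proofs

We start with two auxiliary lemmas.

**Lemma 4.1** (Gluing). *Let $w_j=2^{-j}w_0>0$, let $h_0,\dots,h_J$ be real functions, and put*
$$G=h_0+\sum_{j=1}^J(h_j-h_{j-1})\mathbf 1_{\{|h_j-h_{j-1}|\le3w_j\}}.$$
*At any point where $|h_i-f|\le w_i$ for all $i\le j$, we have $|G-f|\le4w_j$.*

*Proof.* For $1\le i\le j$ we have $|h_i-h_{i-1}|\le w_i+w_{i-1}=3w_i$, so the terms up to $j$ telescope to $h_j$. The remaining terms contribute at most $3\sum_{i>j}w_i\le3w_j$. □

**Lemma 4.2.** *In the model (2.1), if $\mathbb{P}_h^n(E)\ge1/2$, then $\mathbb{P}_0^n(E)\ge\frac14\exp(-n\|h\|_2^2)$.*

*Proof.* The Kullback–Leibler divergence of $\mathbb{P}_h^n$ with respect to $\mathbb{P}_0^n$ is $n\|h\|_2^2/2$. By the data processing inequality, it is at least $\mathbb{P}_h^n(E)\log(1/\mathbb{P}_0^n(E))-\log2$. □

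### 4.1. Proofs of Theorem 3.1 and Proposition 3.1

• *Concentration of the block statistics.* Fix $k$, $l$ and $t\in\{t_0,\dots,t_J\}$. Write $\mathcal B=\mathcal B_{k,l}(t)$ and $c=\sigma_{k,l}(f-f_k)-2t$, so that $|c|\le4b$. The statistic $W_{k,l}(t)$ is the average of $m$ independent copies of
$$U=\mathbf 1_{\mathcal B}(X)\big(c(X)+\sigma_{k,l}(X)z\big),$$
whose mean is $\bar W_{k,l}=\int_{\mathcal B}c\,d\mu$.

Let $u=\pm t/(18b^2)$ and $v=uc+u^2/2$. Then $|v|\le4.1b|u|\le1$, so
$$e^v-1\le v+v^2\le uc+18b^2u^2.$$
Consequently
$$\mathbb{E}e^{uU}=1+\int_{\mathcal B}(e^v-1)\,d\mu\le\exp\big(u\bar W_{k,l}+|u|t\mu(\mathcal B)\big).$$
Since $m|u|\delta^2/t=x$, Chernoff's bound gives
$$|W_{k,l}(t)-\bar W_{k,l}|\le t\mu(\mathcal B)+\delta^2/t \tag{4.1}$$
with probability at least $1-2e^{-x}$. As $J+1\le\log_2(2m)$, (4.1) holds for all $k$, $l$ and $t_j$ with the stated probability. We work on this event.

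• *The selection at one height.* We have $\bar W_{k,l}\le T_k(t)-t\mu(\mathcal B)$ and
$$\bar W_{k,l}+\bar W_{l,k}=\int_{\mathcal B}(|f_l-f_k|-4t)\,d\mu\ge3t\mu(\mathcal B).$$
Together with (4.1), these give
$$\Delta_k(t)\le T_k(t)+\frac{\delta^2}t,\qquad t\mu(\mathcal B_{k,l}(t))\le\Delta_k(t)+\Delta_l(t)+\frac{2\delta^2}t. \tag{4.2}$$

Let $h=f_l$ be the candidate selected at height $t$, and let $k$ be arbitrary. The selection rule and (4.2) imply
$$\Delta_l(t)\le\max\{\Delta_k(t),2\delta^2/t\}\le T_k(t)+2\delta^2/t.$$
Moreover, $\{|h-f|>9t\}\subset\mathcal B_{k,l}(t)\cup\{|f_k-f|>2t\}$, and the last set has measure at most $T_k(t)/t$. Therefore
$$\mu\{|h-f|>9t\}\le3T_k(t)/t+5\delta^2/t^2. \tag{4.3}$$

We also have
$$\mu\{|h-f|>9t\}\le8T_0(t)/t. \tag{4.4}$$
Indeed, if $\Delta_0(t)\le2\delta^2/t$, then $h=f_0$ and (4.4) follows from Markov's inequality. Otherwise (4.2) gives $\delta^2/t<T_0(t)$, and we apply (4.3) with $k=0$.

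• *Proof of (3.1).* If $t>b$, the left side is zero. If $\delta\le t\le b$, choose $j\le J$ with $t\le t_j<2t$. Lemma 4.1 with $w_i=9t_i$ yields
$$\mu\{|\hat f_n-f|>72t\}\le\sum_{i\le j}\mu\{|h_i-f|>9t_i\}.$$
Each $T_k$ is nonincreasing, $\sum_{i\le j}t_i^{-1}\le2/t$ and $\sum_{i\le j}t_i^{-2}\le2/t^2$. So (3.1) follows from (4.3) and (4.4).

• *Proof of (3.2).* Put $R=\delta\vee\|f_0-f\|_q$. If $p=q=\infty$, apply (3.1) with $t=R$, for which $T_0(t)=0$.

For $p<\infty$, we argue as in the Marcinkiewicz interpolation theorem. Define $\tau\ge\delta$ by $\tau^{q-2}=R^q/\delta^2$ if $q<\infty$, and by $\tau=R$ if $q=\infty$. In both cases
$$\delta^2\tau^{p-2}=(\delta^{1-\eta}R^\eta)^p.$$
By Fubini's theorem, $\int_0^\infty pt^{p-2}T_k(t)\,dt=\|f_k-f\|_p^p/(p-1)$. We use the second bound in (3.1) for $\delta\le t\le\tau\wedge b$, and the first for $t>\tau$. This gives
$$72^{-p}\|\hat f_n-f\|_p^p\le\delta^p+16\|f_k-f\|_p^p+16p\delta^2\int_{[\delta,\tau\wedge b]}t^{p-3}dt+16\int_\tau^\infty pt^{p-2}T_0(t)\,dt.$$

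The first term is at most $\delta^2\tau^{p-2}$. The first integral is at most $\tau^{p-2}\min\{1/(p-2),\log m\}$. The last integral vanishes if $q=\infty$. If $q<\infty$, it is at most
$$\tau^{p-q}\int_0^\infty qt^{q-2}T_0(t)\,dt\le\tau^{p-q}R^q=\delta^2\tau^{p-2}.$$
Taking $p$-th roots proves (3.2). □

*Proof of Proposition 3.1.* Let $E=\{\int_A\tilde f\,d\mu\ge\tau\mu(A)/2\}$. By Hölder's inequality, $\|\tilde f-f_0\|_p\ge\|f_1\|_p/2$ on $E$, and $\|\tilde f-f_1\|_p\ge\|f_1\|_p/2$ on $E^c$. Either $\mathbb{P}^m_{f_1}(E^c)\ge1/2$, or Lemma 4.2 gives $\mathbb{P}^m_0(E)\ge e^{-x}/4$. Finally, $\|f_1\|_p=\|f_1\|_2^{1-\eta}\|f_1\|_q^\eta$ and $\|f_1\|_2^2=x/m$. □

### 4.2. Proof of Theorem 3.2

The function $\rho$ is nondecreasing and bounded; let $\rho_\infty$ be its limit. For every $p\ge1$, choose an estimator $\tilde f_p$, truncated at the common bound of the $f_\theta$, with maximal risk at most $(2\rho(p))^p$. The construction below does not involve $\theta$. To analyze it, we fix $\theta$ and write $f=f_\theta$ and $Q=\mathbb{P}_\theta\otimes\mu$.

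Put $\tau_j=2^{-j}\rho_\infty$ and choose $J\ge1$ with $\tau_J\le\rho(1)$.

• *The largest height.* For integers $k\ge1$, Markov's inequality gives $Q(|\tilde f_k-f|>4\rho_\infty)\le2^{-k}$. By the Borel–Cantelli lemma, $h_0=\liminf_k\tilde f_k$ satisfies $|h_0-f|\le4\tau_0$, $Q$-almost surely.

• *Grouping the other heights.* Using a different estimator at each height could cost a factor $J$. We avoid this by a discretization in the spirit of Brudnyi and Krugljak (1991). Let
$$\ell_p(y)=p\big(\log(2\rho(p))-y\big),\qquad\Lambda(y)=\inf_{p\ge1}\ell_p(y).$$
For $y<\log(2\rho_\infty)$, the value $\ell_p(y)$ is nonnegative for large $p$ and bounded below for bounded $p$. Hence $\Lambda$ is finite and concave on this half-line, and so it is continuous on $I=[\log\tau_J,\log\tau_0]$.

Call the *gap* of an interval the largest difference on it between $\Lambda$ and the chord joining its endpoint values. Going from left to right, divide $I$ into closed intervals $I_1,\dots,I_K$ of gap exactly $1$, except for the last, whose gap is at most $1$. By uniform continuity, $K$ is finite.

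Choose $p_r$ such that $\ell_{p_r}\le\Lambda+1$ at the midpoint of $I_r$. The difference between $\ell_{p_r}$ and the chord is affine, nonnegative at both endpoints and at most $2$ at the midpoint. It is thus at most $4$ on $I_r$. Since the chord lies below $\Lambda$,
$$\ell_{p_r}\le\Lambda+4\quad\text{on }I_r.$$

Now fix $p\ge1$. The function $\Lambda_p(y)=\Lambda(y)+py$ is concave, has the same gaps as $\Lambda$, and is at most $p\log(2\rho(p))$. It is monotone on each side of a maximizer on $I$. On an interval of gap $1$ where it is monotone, its endpoint values differ by at least $1$. Therefore
$$\sum_{r=1}^K\max_{I_r}e^{\Lambda_p}\le\Big(1+\frac2{1-e^{-1}}\Big)(2\rho(p))^p\le5\,(2\rho(p))^p.$$

• *The estimator.* Partition $\{1,\dots,J\}$ into sets $S_r$ such that $\log\tau_j\in I_r$ for $j\in S_r$. Put $h_j=\tilde f_{p_r}$ for $j\in S_r$, and let $\hat f$ be the function $G$ of Lemma 4.1 with $w_j=4\tau_j$. By considering the first index $j$, if there is one, for which $|h_j-f|>w_j$, we obtain $Q$-almost surely
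$$|\hat f-f|^p\le32^p\Big(\tau_J^p+\sum_{j=1}^J\tau_j^p\mathbf 1_{\{|h_j-f|>\tau_j\}}\Big).$$
For every $u\ge0$ we have $\sum_j\tau_j^{p_r}\mathbf 1_{\{u>\tau_j\}}\le2u^{p_r}$. Hence
$$\sum_{j\in S_r}\tau_j^p\,Q(|\tilde f_{p_r}-f|>\tau_j)\le2(2\rho(p_r))^{p_r}\max_{y\in I_r}e^{(p-p_r)y}\le2e^4\max_{I_r}e^{\Lambda_p}.$$
Summing over $r$ gives
$$\mathbb{E}_\theta\|\hat f-f\|_p^p\le32^p\big(\rho(1)^p+10e^4(2\rho(p))^p\big)\le600\,(64\rho(p))^p.\qquad\square$$

### 4.3. Proof of Theorem 3.3

Put $\bar r_i=\delta\vee r_i$.

• *The reference.* We use the median device of Nemirovski and Yudin (1983), in the form given by Hsu and Sabato (2016). Compute $L$ independent copies of an estimator on groups of $m'$ observations from the first subsample. Select the copy that is the center of the smallest $\mathbb{L}^q$ ball containing more than half of the copies.

Suppose that each copy has mean error at most $2\bar r_i$. By the Markov and Hoeffding inequalities, more than half of them are within $8\bar r_i$ of $f$, except with probability $e^{-L/8}$. On that event the selected ball has radius at most $16\bar r_i$ and contains one of these copies. The selected copy is then within $24\bar r_i$ of $f$.

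Under the second assumption, we apply this to $\tilde f$ and take the result as the reference $f_0$.

Under the first assumption, we apply it for each $i$ to an estimator with mean error at most $2\bar r_i$ on $\mathcal F_i$, and call the result $u_i$. Following Lepski (1991), let $f_0=u_{\hat\imath}$, where
$$\hat\imath=\min\{i:\ \|u_i-u_j\|_q\le48\bar r_j\ \text{ for all }j\ge i\}.$$
Let $f\in\mathcal F_i$. Except with probability $ne^{-L/8}$, we have $\|u_j-f\|_q\le24\bar r_j$ for all $j\ge i$. Since $(\bar r_j)$ is nondecreasing, this implies $\hat\imath\le i$.

In both cases, for $f\in\mathcal F_i$,
$$\mathbb{P}_f^n\big(\|f_0-f\|_q>72\bar r_i\big)\le ne^{-L/8}.$$

• *The aggregation.* Let $f_i$ be the estimator of Theorem 3.2 for $\mathcal F_i$, computed on the first subsample. If $\rho_m(\mathcal F_i,1)=0$, the class is a single point of $\mathbb{L}^1(\mu)$, because the laws of the data are mutually absolutely continuous; we then take this point as $f_i$.

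Aggregate $f_0,\dots,f_N$ with $x=L$, and apply (3.2) conditionally on the first subsample. For $f\in\mathcal F_i$,
$$\|\hat f_n-f\|_p\le C\|f_i-f\|_p+C\kappa_p\delta^{1-\eta}(72\bar r_i)^\eta,$$
except with probability $\zeta_n=ne^{-L/8}+2(n+1)^2\log_2(n)e^{-L}$. The error never exceeds $2b$, and $2b\zeta_n^{1/p}\le\delta$ for $n\ge n_0(p)$. Minkowski's inequality and Theorem 3.2 give (3.3). □

### 4.4. Proof of Theorem 3.4

In the proof of (a), $n$ is large and $C$ may depend on $p$, the ball, $b$, $g$ and the basis.

• *The empirical coefficients.* Let $\xi=\hat\beta_{j,k}-\beta_{j,k}$ with $j\le j_2$. For integers $l\ge2$,
$$\mathbb{E}\,|Y_1\psi_{j,k}(X_1)/g(X_1)|^l\le l!\,C^l\,2^{j(l/2-1)}.$$
Bernstein's inequality gives $\mathbb{P}\big(|\xi|>C(\sqrt{y/m}+2^{j/2}y/m)\big)\le2e^{-y}$ for all $y\ge0$. These constants depend only on $b$, the bounds on $g$ and the basis. Since $2^j\le m/x$, there is a constant $d$ such that
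$$\mathbb{P}\big(|\xi|>d\sqrt{y/m}\big)\le2e^{-y}\quad(0\le y\le x),\qquad\mathbb{E}|\xi|^{2p}\le Cm^{-p}. \tag{4.5}$$

Let $e_{j,k}$ be the error of the thresholded coefficient in (2.4). Considering separately whether the coefficient is kept or not, we find
$$|e_{j,k}|\le\min\{|\beta_{j,k}|,2\lambda_j\}\ \text{ if }|\xi|\le\lambda_j/2,\qquad|e_{j,k}|\le3|\xi|\ \text{ otherwise}. \tag{4.6}$$

• *The reference.* Here $\lambda_j=\lambda\asymp\delta$. With probability at least $1-2ne^{-x}$, the first bound in (4.6) holds for all $j\le j_2$ and all $k$. It also holds for $j>j_2$, where $e_{j,k}=-\beta_{j,k}$ and $|\beta_{j,k}|\le M(x/m)^{s'+1/2}\le2\lambda$.

On this event, (2.2) shows that $D_j=|\sum_ke_{j,k}\psi_{j,k}|$ satisfies
$$\|D_j\|_\infty\le C2^{j/2}\lambda,\qquad\|D_j\|_\pi\le C2^{-js}M_j,\qquad\|D_j\|_q\le C2^{-j(s'+1/q)}\quad(q\ge\pi).$$
Choose $j_*$ with $2^{-j_*(s'+1/2)}\asymp\lambda$. Splitting the sum over $j$ at $j_*$ gives
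$$\|f_0-f\|_\infty\le C\delta^{2s'/(2s'+1)}.$$

We now apply (3.2) with $q=\infty$, so that $\eta=1-2/p$. There are at most $n^2$ candidates and $x\ge5p\log n$. Hence the exceptional events have probability $O(n^{-p})$, and
$$\mathbb{E}_f^n\|\hat f_n-f\|_p^p\le C\Big(\min_k\mathbb{E}_f^n\|f_k-f\|_p^p+\kappa_p^p\,\delta^{2\alpha_2p}+n^{-p}\Big). \tag{4.7}$$

• *The case $\epsilon\le0$.* Here $p\ge\pi(2s+1)>\pi+2$, so $\kappa_p$ is bounded. We bound the minimum in (4.7) by the risk of the reference, working on the event above.

Let $A_j=C2^{j/2}\lambda$ be the upper bound for $D_j$, and define $S\ge0$ by $S^p=\sum_{j\le j_*}D_j^\pi A_j^{p-\pi}$. Pointwise,
$$D_j\le\min\{A_j,\ S(S/A_j)^{(p-\pi)/\pi}\}\qquad(j\le j_*).$$
Summing two geometric series gives $\sum_{j\le j_*}D_j\le CS$; compare Kerkyacharian and Picard (2000). Consequently
$$\Big\|\sum_{j\le j_*}D_j\Big\|_p^p\le C\lambda^{p-\pi}\sum_{j\le j_*}2^{-j\epsilon}M_j^\pi\le C\lambda^{2\alpha_2p}(\log n)^{(1-\pi/r)_+\mathbf 1_{\{\epsilon=0\}}}.$$
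The last step uses $\lambda^{p-\pi}2^{-j_*\epsilon}\asymp\lambda^{2\alpha_2p}$, with a geometric sum if $\epsilon<0$ and Hölder's inequality if $\epsilon=0$. Since also $\sum_{j>j_*}\|D_j\|_p\le C\lambda^{2\alpha_2}$, part (a) follows in this case.

• *The case $\epsilon>0$.* Now $\alpha_2>\alpha_1$, so the last two terms of (4.7) are negligible. Put $\pi_0=\pi\wedge p$ and $\epsilon_0=\pi_0s+(\pi_0-p)/2>0$. Hölder's inequality gives
$$\|\beta_{j,\cdot}\|_{\ell_{\pi_0}}\le C2^{-j(s+1/2-1/\pi_0)}.$$

Consider the candidate with $2^i\asymp n^{1/(2s+1)}$ and $v=\lceil p\rceil$, and define $D_j$ from its errors. By (4.5), (4.6) and the Cauchy–Schwarz inequality,
$$\mathbb{E}|e_{j,k}|^p\le\min\{|\beta_{j,k}|,2\lambda_j\}^p+Cm^{-p/2}e^{-y_j/2}.$$
For $j\le i$, (2.2) then gives $\mathbb{E}\|D_j\|_p^p\le C(2^j/m)^{p/2}$. For $j=i+l\le j_2$ with $l\ge1$, we bound the first term by $|\beta_{j,k}|^{\pi_0}(2\lambda_j)^{p-\pi_0}$ and obtain
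$$\mathbb{E}\|D_j\|_p^p\le C2^{-isp}\Big(l^{(p-\pi_0)/2}2^{-l\epsilon_0}+(2/e)^{lp/2}\Big)+Ce^{-x/2}.$$
Finally,
$$\sum_{j>j_2}\|D_j\|_p\le C(x/m)^{s-1/\pi_0+1/p}.$$
This exponent is either $s$ or $s'+1/p$, and both exceed $\alpha_1$. Summing the $p$-th roots by Minkowski's inequality shows that the candidate has risk at most $Cn^{-\alpha_1p}$. This proves (a).

• *Proof of (b).* Let $A\ge1$ be a constant to be chosen, and put $w=(Aa\log n/n)^{1/(2s'+1)}$. Choose $j$ with $w\le2^{-j}<2w$, and set
$$\beta=M2^{-j(s'+1/2)},\qquad h=\beta\psi_{j,0},\qquad E=\Big\{\int_0^1\tilde f_n\psi_{j,0}\ge\beta/2\Big\}.$$
For $n$ large, $h\in B^s_{\pi,r}(M)$.

By (2.2) and Hölder's inequality, $|\int_0^1u\,\psi_{j,0}|\le C2^{j(1/p-1/2)}\|u\|_p$ for every function $u$, with $C$ independent of $p$. So there is $c_1>0$, independent of $p$, such that
$$\|\tilde f_n-h\|_{p_0}\ge c_1w^{s'+1/p_0}\ \text{ on }E^c,\qquad\|\tilde f_n\|_p\ge c_1w^{s'+1/p}\ \text{ on }E.$$
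The assumption and Markov's inequality give $\mathbb{P}_h^n(E^c)\le(c_1A^{\alpha_2(p_0)})^{-p_0}$. Fix $A$ so that this is at most $1/2$.

Since $n\|h\|_2^2\le Ca\log n$, Lemma 4.2 gives $\mathbb{P}_0^n(E)\ge n^{-Ca}/4$. As $w\ge n^{-1/(2s'+1)}$, we conclude that
$$\mathbb{E}_0^n\|\tilde f_n\|_p^p\ge\tfrac14c_1^p\,n^{-Ca}\,n^{-(s'p+1)/(2s'+1)}.$$
Taking $p$-th roots and using $a\ge1$ completes the proof. □
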